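# The Minimax Regret of a Single Life in Slowly Changing Action-Dependent Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When decisions permanently alter an environment, mistakes made while learning cannot be undone, and regret guarantees usually require resets, recoverability, or short memory. We show that slow change can replace these requirements. Consider $n$ episodes with a population that has arbitrarily many hidden types and unknown action-driven dynamics, where each individual changes type with probability at most $\tau/(2n)$ per episode. With the observation set, action set and episode length fixed, and $1\le\tau=o(\sqrt{\log n})$, the minimax regret against an agent that knows the environment from the start is
$$n\exp\Big(-\big(\tfrac12+o(1)\big)\sqrt{\log n\cdot\log(\tau^{-2}\log n)}\Big).$$
Regret turns from sublinear to linear at $\tau=\Theta(\sqrt{\log n})$. For fixed $\tau$, it stays sublinear even when the changes depend on past outcomes. We also determine which switchback logs support off-policy evaluation. For fixed $\tau$, a randomized switchback log of the first half of life permits consistent forecasts of the second half exactly when its block length is both $o(n)$ and $n^{1-o(1)}$. No fixed behavior policy suffices. The results are statistical, and computational efficiency is not claimed.

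## 1 Introduction

Treatments change the health of a population, recommendations change the tastes of users, and hard use wears out machines. Chandak et al. (2022) call such effects *active* non-stationarity, as opposed to *passive* changes with external causes. They study how to forecast a policy's performance from one history, without resets or ergodicity. Their consistency results assume that performance follows a fixed linear autoregression, and they leave control for future work.

Control is the eventual purpose of such forecasts, and it appears much harder. The data needed to discover that an action is harmful must be collected by causing some of the harm. Moreover, the best early decision may depend on conditions that arise only late in life and have never been observed. This leads to the question studied here:

> *Can an agent with a single, irreversible life do nearly as well as one that knew the environment all along, and how fast may the environment change before this becomes impossible?*

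**Contributions:** We assume that one episode has only a small effect, although a whole life may change the environment completely.

- **Sharp regret and critical speed (Theorem 2).** For action-driven populations of speed $1\le \tau=o(\sqrt{\log n})$, we determine the minimax regret, including the leading constant in its exponent. This constant does not depend on the number of hidden types. Regret is sublinear for $\tau\le c\sqrt{\log n}$ and linear for $\tau\ge C\sqrt{\log n}$.
- **The structure that control needs (Theorem 3).** Among classes defined by log-convex bounds on the iterated drifts of performance, sublinear regret is possible exactly for the quasi-analytic ones. This covers all populations of fixed speed, including those that react to outcomes.
- **The logs that evaluation needs (Theorem 4).** For these classes, we characterize the switchback designs that permit consistent off-policy forecasts, and show that a fixed behavior policy never does.

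The upper bounds rest on two ideas. **(a)** A short, recursively built schedule of policies reveals the low-order effects of every ordering of policies, without returning to an earlier state. **(b)** Slow change allows this local information to be extrapolated over the whole life. The schedule occupies a vanishing fraction of life, so the damage it causes also vanishes.

## 2 Related Work

Our formulation follows Chandak et al. (2022). Earlier forecasting methods address passive change (Thomas et al., 2017; Chandak et al., 2020), as do bandits with bounded or smooth drift (Besbes et al., 2014; Jia et al., 2023).

Learning without resets usually requires that mistakes can be repaired (Even-Dar et al., 2005; Jaksch et al., 2010). Against general adversaries with unbounded memory, policy regret is linear (Arora et al., 2012). Rested bandits allow permanent effects, but assume that each arm's reward is a monotone function of its own pull count (Heidari et al., 2016; Levine et al., 2017; Metelli et al., 2022). We allow non-monotone effects that depend on the order of all past actions. Our scaling is that of mean-field control (Gast et al., 2012), where the model is known.

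Closest in spirit is the work of Ornik et al. (2017), who control an unknown system in a single run using short probing inputs. They assume Lipschitz dynamics and aim for myopic optimality. That one suitable input can distinguish analytic systems goes back to Sussmann (1979). See Sontag et al. (2009) and Boullé et al. (2026) for further identifiability results. Lemma 2 is a quantitative statement of this kind. The finite-sample results for partially observed bilinear systems surveyed by Sattar et al. (2026) require uniform stability, which excludes permanent effects. Similarly, the switchback analyses of Bojinov et al. (2023) and Hu and Wager (2022) assume finite or geometrically decaying carryover.

Several of our tools are classical. Lemma 1 is a discrete Chen–Fliess expansion (Fliess, 1981). Lemma 3(b) adapts the proof of the Denjoy–Carleman theorem by Bang (1953); see also Nazarov et al. (2004). Balancing truncation against noise is standard in analytic extrapolation (Demanet and Townsend, 2019). Our linear lower bound uses a greedy deletion code (Levenshtein, 1966) and the adaptive-sensing argument of Arias-Castro et al. (2013).

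## 3 Lifelong Decision Processes

**Notation:** Fix finite sets $\mathcal O$ of observations and $\mathcal A$ of actions, with $|\mathcal A|\ge2$, and a maximal episode length $T$. Let $\Pi$ be the set of all policies $\pi:\mathcal O\times\mathcal A\to[0,1]$. An *environment* consists of a countable set $\mathcal M$ of labels, a POMDP for each label, an initial label $M_1$, and a transition function $\mathcal T$.

In episode $i$, the agent runs a policy in the POMDP of the hidden label $M_i$. It observes a trajectory $H_i$ with return $G_i\in[0,1]$, and then $M_{i+1}\sim\mathcal T(M_i,H_i,\cdot)$. Rewards lie in a countable set containing $0$ and $1$. A life has $n$ episodes, and a *plan* is a fixed sequence of policies.

The probability of a trajectory $h$ depends on $\pi$ only through the factor $\rho_\pi(h)=\prod_t\pi(o^t,a^t)$. Choose *behavior policies* $\beta_1,\dots,\beta_K$ whose factors form a basis of the finite-dimensional span of all $\rho_\pi$. Then $K\ge2$ and
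$$\rho_\pi=\sum_{a=1}^K\lambda_a(\pi)\rho_{\beta_a},\qquad \Lambda:=\max_{\pi\in\Pi}\sum_a|\lambda_a(\pi)|<\infty. \tag{1}$$
Such a basis exists in any neighborhood of any incumbent policy. Indeed, a linear functional of $\rho_\pi$ is a polynomial in $\pi$, so if it vanishes on a relatively open subset of $\Pi$, it vanishes on $\Pi$. Throughout, $K$ and $\Lambda$ are fixed and $n\to\infty$.

**Problem Statement:** For *control*, let $\mathrm{OPT}$ be the supremum of $\mathbb E\sum_{i\le n}G_i$ over strategies that know the environment and see $M_i$ before choosing each policy. This comparator lives its own life from $M_1$, so it suffers none of the learner's damage. The minimax regret over a class $\mathcal E$ of environments is
$$\mathfrak R_n(\mathcal E)=\inf_{\text{agents}}\ \sup_{\mathcal E}\Big(\mathrm{OPT}-\mathbb E\sum_{i\le n}G_i\Big).$$

For *evaluation*, the first $n_0=\lfloor n/2\rfloor$ episodes are logged. For a plan $u\in\Pi^{n-n_0}$, let
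$$\mathscr J(u)=\mathbb E_u\Big[\sum_{i=n_0+1}^nG_i\ \Big|\ M_{n_0+1}\Big].$$
A forecast $\widehat{\mathscr J}$ is *consistent* if $\mathbb E\sup_u|\widehat{\mathscr J}(u)-\mathscr J(u)|=o(n)$ uniformly over the class.

## 4 Understanding Slow Change

Write $P_\pi\phi(m)=\mathbb E_\pi[\phi(M_{i+1})\mid M_i=m]$. For letters $a\in\{1,\dots,K\}$ and nonempty words $w$ over these letters, define
$$J_a(m)=\mathbb E_{\beta_a}[G_i\mid M_i=m],\qquad J_{aw}=n(P_{\beta_a}-I)J_w .$$
Thus $J_b$ is the performance of $\beta_b$, and $J_{ab}$ is the rate at which running $\beta_a$ changes it. Longer words describe how these rates change in turn.

Let $B=(B_k)_{k\ge0}$ have $B_0=1$ and nondecreasing ratios $\mu_k=B_k/B_{k-1}\ge1$. Call $B$ *quasi-analytic* if $\sum_k1/\mu_k=\infty$.

**Assumption 1.** *For every nonempty word $w$ and every transition $m\to m'$ that has positive probability under some policy,*
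$$|J_w(m')-J_w(m)|\le B_{|w|}/n .$$

Let $\mathcal E_n(B)$ be the class of environments satisfying Assumption 1. In this class $|J_w|\le B_{|w|-1}$. The assumption permits passive, active and hybrid change, and it imposes no mixing or recoverability.

Our main example needs no explicit smoothness condition. A *population of speed $\tau\ge1$* has a countable set of hidden types, each with its own POMDP. Its label is a distribution $\xi_i$ over types. Episode $i$ is run with an individual drawn from $\xi_i$, and then
$$\xi_{i+1}=\xi_i\mathsf T_{H_i},$$
where the $\mathsf T_h$ are arbitrary stochastic matrices with diagonal entries at least $1-\tau/(2n)$. A type could be a complete medical history.

The population is *action-driven* if $\mathsf T_h$ depends only on a part of $h$ whose law, under each policy, is the same for all types. An example of such a part is the first action, when the first observation is constant. Let $\mathcal P_n(\tau)$ be the class of action-driven populations of speed $\tau$.

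**Proposition 1.** *Action-driven populations of speed $\tau$ satisfy Assumption 1 with $B_k=\tau^k$. All populations of speed $\tau$ satisfy it with $B_k=\tau^kk!$.* (See Appendix B.1 for the proof.)

Both sequences are quasi-analytic.

## 5 Evaluation and Control from One Probe

**5.1 Expanding the Cumulative Return.** Fix policies $u_1,\dots,u_N$ with $N\le n$. Consider an array $x_w(s)$ indexed by times $0\le s\le N$ and words $w$, including the empty word $\varnothing$. Its *residuals* are
$$r_w(s)=x_w(s)-x_w(0)-\frac1n\sum_{t=0}^{s-1}\sum_a\lambda_a(u_{t+1})\,x_{aw}(t). \tag{2}$$

For a run that starts after episode $i_0$, the *real array* is
$$z_\varnothing(s)=\frac1n\sum_{t=1}^sG_{i_0+t},\qquad z_w(s)=J_w(M_{i_0+s+1})\quad(w\ne\varnothing).$$
By (1), its residuals are martingales, even when the policies are chosen adaptively. The *model array* $z'$ of a candidate environment consists of the expectations of these quantities in that environment, starting from its initial label and treating $u$ as a fixed plan. Its residuals vanish for every $u$.

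We control differences $z-z'$ through the following notion. An array is an *$\eta$-chain of order $k$* if, at all times, $|x_w(s)|\le2B_{|w|}$ for $|w|\le k$ and $|r_w(s)|\le\eta$ for $|w|<k$. It is then also a chain of every lower order.

Treat the letters as noncommuting variables, and let $S_w(s)$ be the coefficient of $w$ in the ordered product
$$S(s)=\prod_{t=1}^s\Big(1+\frac1n\sum_a\lambda_a(u_t)\,a\Big).$$

**Lemma 1.** *Let $h=\frac sn\max_{t\le s}\sum_a|\lambda_a(u_t)|$. Then $\sum_{|w|=j}|S_w(s)|\le h^j/j!$, and every $\eta$-chain of order $k$ satisfies*
$$\Big|x_\varnothing(s)-\sum_{|w|<k}S_w(s)x_w(0)\Big|\le\eta e^h+2B_kh^k/k!.$$

See Appendix B.2 for the proofs of Lemmas 1–3.

**5.2 Probing Without Resets.** Lemma 1 makes the cumulative return approximately linear in the unknown initial values. With resets, separate experiments could isolate these values. Here they must all be separated along one path.

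Let $Q=2K+2$, let $\Gamma_0$ be the empty word, and define
$$\Gamma_{j+1}=\Gamma_j\,\big(\Gamma_j1^{Q^j}\big)\big(\Gamma_j2^{Q^j}\big)\cdots\big(\Gamma_jK^{Q^j}\big)\,\Gamma_j ,$$
where $a^q$ denotes $q$ repetitions of the letter $a$. By induction, $|\Gamma_j|\le Q^j$. The *$(k,b)$-probe* reads $\Gamma_k$ and runs $\beta_a$ for $b$ episodes at each letter $a$. It lasts $N_0\le\delta n$ episodes, where $\delta:=bQ^k/n$.

**Lemma 2.** *Let $\kappa_k=Q^{(k+2)^2}$. Along the $(k,b)$-probe, all real numbers $(c_w)_{|w|<k}$ satisfy*
$$\max_{|w|<k}\delta^{|w|}|c_w|\le\kappa_k\max_{s\le N_0}\Big|\sum_{|w|<k}c_wS_w(s)\Big|.$$

**5.3 Extrapolating Over a Life.** Let $\omega_k(\Delta)$ be the supremum of $|x_\varnothing(s)|$ over all plans, times $s\le n$, and $\Delta$-chains of order $k$ with $|x_w(0)|\le\Delta B_{|w|}$ for $|w|<k$. It measures how far two locally similar lives can diverge, and it is nondecreasing in $\Delta$.

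**Lemma 3.**

*(a) If $B_j=\tau^j$ for all $j$, then $\omega_k(\Delta)\le2\Delta e^{\Lambda\tau}+2(e\Lambda\tau/k)^k$.*

*(b) For any $B$ and $0\le j<k$, if $\Delta\le2^{-k-1}$, $n\ge8\Lambda\mu_k$ and $\sum_{l=j+1}^k1/\mu_l\ge16\Lambda$, then $\omega_k(\Delta)\le2^{1-j}$.*

**5.4 The Procedure.** Put $\eta=B_kn^{-1/2}\log n$.

1. **Probe.** Run the $(k,b)$-probe.
2. **Fit.** Choose an environment in $\mathcal E_n(B)$ that minimizes $\max_{s\le N_0}|z_\varnothing(s)-z'_\varnothing(s)|$ to within $\eta$.
3. **Act or forecast.** For control, follow a plan for the remaining episodes that maximizes $z'_\varnothing(n)$ to within $1/n$. For evaluation, run the fitted environment through the logged policies from the start of the probe, and report its expected total return under $u$ thereafter.

**Theorem 1.** *Let Assumption 1 hold, $1\le k'\le k\le\log n$ and $\delta\le1$, and let $n$ exceed a constant depending on $K$. Put*
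$$\Delta=9\kappa_kB_k\big(n^{-1/2}\log n+\delta^k\big)\delta^{1-k'}.$$

*(a) If the probe is run at the start of life, the regret is at most $n\big(\delta+2\omega_{k'}(\Delta+\delta)\big)+3$.*

*(b) If the log follows a fixed plan containing the probe, then $\sup_u|\widehat{\mathscr J}(u)-\mathscr J(u)|\le2n\,\omega_{k'}(\Delta)$ with probability at least $1-1/n$.*

See Appendix B.3 for the proof. When $B$ is known, part (b) is a confidence band that holds for all plans simultaneously.

## 6 Minimax Analysis

We now use Theorem 1, together with lower bounds, to answer three questions.

***Q1. What does a single life cost, and how fast may the environment change?***

**Theorem 2.** *Let $\tau=\tau_n\ge1$, and let $\mathfrak R_n$ be the minimax regret over either $\mathcal P_n(\tau)$ or $\mathcal E_n((\tau^k)_k)$.*

*(a) If $\tau=o(\sqrt{\log n})$, then*
$$\mathfrak R_n=n\exp\Big(-\big(\tfrac12+o(1)\big)\sqrt{\log n\cdot\log(\tau^{-2}\log n)}\Big).$$

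*(b) There are constants $c=c(K,\Lambda)>0$ and $C<\infty$ such that, for all large $n$,*
$$\mathfrak R_n\le ne^{-\sqrt{\log n}}\ \text{ if }\tau\le c\sqrt{\log n},\qquad \mathfrak R_n\ge n/20\ \text{ if }\tau\ge C\sqrt{\log n}.$$

See Appendices B.4–B.6 for the proof. Intuitively, effects of order $k$ become visible only after a fraction $n^{-1/(2k)}$ of life, while ignoring them costs a fraction of roughly $(\tau/k)^k$. Balancing the two gives (a). The threshold in (b) has a different cause. At high speed the number of substantially different plans grows exponentially in $\tau$, and one life supplies too few independent measurements to compare them.

**Remark 1.** For fixed $\tau$, the rate is $n\exp(-(\frac12+o(1))\sqrt{\log n\log\log n})$. An agent tuned to speed $\log\log n$ attains it for every fixed $\tau$, so the speed need not be known.

***Q2. How much structure does control require?***

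**Theorem 3.** *Fix $B$. Then $\mathfrak R_n(\mathcal E_n(B))=o(n)$ if and only if $B$ is quasi-analytic. For $B_k=\tau^kk!$ with fixed $\tau\ge1$,*
$$\mathfrak R_n(\mathcal E_n(B))=n\exp\big(-\Theta(\sqrt{\log n})\big).$$
*In particular, regret $n\exp(-\Omega(\sqrt{\log n}))$ is attainable over all populations of fixed speed $\tau$.* (See Appendices B.4 and B.5 for the proof.)

***Q3. Which logs permit off-policy evaluation?***

A *switchback log* with block length $b_n\in\{1,\dots,n\}$ divides the logged episodes into consecutive blocks of that length, the last possibly shorter. Each block uses an independent, uniformly drawn policy from $\beta_1,\dots,\beta_K$.

**Theorem 4.** *Fix $B$. Switchback logs admit a consistent forecast over $\mathcal E_n(B)$ if and only if $B$ is quasi-analytic and*
$$b_n/n\to0,\qquad \log b_n/\log n\to1. \tag{3}$$
*Over $\mathcal P_n(\tau)$ with fixed $\tau\ge1$, they admit one if and only if (3) holds. Over either class, logs from a single fixed policy admit none.* (See Appendix B.7 for the proof.)

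Fast randomization therefore fails even with full overlap. It averages out before the environment has moved enough to reveal how it responds.

## 7 Conclusion

Irreversibility does not preclude near-optimal behavior in a slowly changing population, however many hidden types it has. For action-driven populations we determined the regret at speeds $o(\sqrt{\log n})$ and located, up to a constant factor, the speed at which learning fails. The exact critical constant and computationally efficient agents remain open.

---

# Appendix

## A Frequently Asked Questions

**A.1 Does Theorem 4 conflict with the consistency results of Chandak et al. (2022)?** No. They fix one autoregression and let the amount of data grow. Here the effect of an episode shrinks as $1/n$, which describes a log whose length is comparable to the time scale of change.

**A.2 What are the limitations?** The fit and the planning step optimize over large sets. The constants are large, and $K$ may be exponential in $T$, so the results describe statistical limits rather than practical sample sizes. The lower bound in Theorem 3 is for the full class $\mathcal E_n(B)$. We do not claim that it is attained by populations.

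## B Proofs

### B.1 Populations

*Proof of Proposition 1.* If a stochastic matrix $\mathsf T$ has diagonal entries at least $1-p$, then $\|(\mathsf T-I)v\|_\infty\le2p\|v\|_\infty$. Also, $J_a(\xi)=\langle\xi,v_a\rangle$ with $\|v_a\|_\infty\le1$.

In the action-driven case, $\bar{\mathsf T}_a=\mathbb E_{\beta_a}\mathsf T_H$ does not depend on $\xi$. Hence $J_w(\xi)=\langle\xi,v_w\rangle$, where $v_{aw}=n(\bar{\mathsf T}_a-I)v_w$ and $\|v_w\|_\infty\le\tau^{|w|-1}$. A transition changes $J_w$ by $\langle\xi,(\mathsf T_h-I)v_w\rangle$, which is at most $\tau^{|w|}/n$ in absolute value.

In general, suppose inductively that $J_w(\xi)=\langle\xi^{\otimes j},v_w\rangle$ for $j=|w|$, with $\|v_w\|_\infty\le\tau^{j-1}(j-1)!$. The diagonal entries of $\mathsf T_h^{\otimes j}$ are at least $1-j\tau/(2n)$. So a transition changes $J_w$ by at most $\tau^jj!/n$. The induction continues with
$$v_{aw}(y_0,y_1,\dots,y_j)=n\sum_h\Pr(h\mid y_0;\beta_a)\,\big((\mathsf T_h^{\otimes j}-I)v_w\big)(y_1,\dots,y_j).\qquad\square$$

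### B.2 Expansion, Probing and Extrapolation

*Proof of Lemma 1.* Solve (2) for $x_w(s)$ and substitute it into itself to depth $k$, starting from $w=\varnothing$. The terms at depth $j$ are indexed by $j$ letters and by times $s>t_1>\dots>t_j\ge0$. Their total absolute weight is at most $\binom sj(h/s)^j\le h^j/j!$.

At each depth $j<k$, the initial values contribute $\sum_{|w|=j}S_w(s)x_w(0)$, and the residuals contribute at most $\eta h^j/j!$. The entries at depth $k$ are bounded by $2B_k$. $\square$

*Proof of Lemma 2.* Let $\|\cdot\|$ be the $\ell_1$ norm of the coefficients of a noncommutative polynomial. This norm is submultiplicative. Put $\theta=Q^{-k-3}$ and $g_a=(1+\theta a/b)^b$. For a word $v=v_1\cdots v_\ell$, put $g_v=g_{v_1}\cdots g_{v_\ell}$. If $\ell\le Q^k$, then
$$\Big\|g_v-1-\theta\sum_iv_i\Big\|\le e^{\theta\ell}-1-\theta\ell\le(\theta\ell)^2. \tag{4}$$

Set $c'_w=c_w(b/(n\theta))^{|w|}$ for $|w|<k$, and $c'_w=0$ otherwise. For each prefix $v$ of $\Gamma_k$, rescaling the letters gives
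$$\langle c',g_v\rangle=\sum_{|w|<k}c_wS_w(b|v|).$$
Hence $|\langle c',g_v\rangle|\le Y$, where $Y$ is the maximum on the right side of the lemma.

*Isolating one letter.* Fix $j<k$. Consider the prefixes of $\Gamma_{j+1}$ given by $p_0=\varnothing$, $p_1=\Gamma_j$ and $p_{a+1}=p_a\Gamma_ja^{Q^j}$ for $1\le a\le K$. Each is followed in $\Gamma_{j+1}$ by a copy of $\Gamma_j$. Define
$$\Xi_{j,a}=\frac{g_{p_{a+1}}-g_{p_a}-g_{p_1}+g_{p_0}}{\theta Q^j}.$$
Its constant term is zero and its linear term is $a$. By (4), $\|\Xi_{j,a}-a\|\le3\theta Q^{j+2}$. Since $Q\ge6$, these bounds sum over $j<k$ to at most $1/10$.

*Isolating one word.* For $w=a_1\cdots a_j$ with $j<k$, let $\nu_w=\Xi_{j-1,a_1}\cdots\Xi_{0,a_j}$, with $\nu_\varnothing=1$. Then
$$\|\nu_w-w\|\le e^{1/10}-1<1/2 .$$
If $v$ is a prefix of $\Gamma_j$, then each $p_iv$ is a prefix of $\Gamma_{j+1}$. By induction, $\nu_w$ is therefore a linear combination of the $g_v$ for prefixes $v$ of $\Gamma_{|w|}$, with total absolute coefficient at most $(4/\theta)^k$. These are also prefixes of $\Gamma_k$. Thus
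$$|c'_w|\le|\langle c',\nu_w\rangle|+\tfrac12\|c'\|_\infty\le(4/\theta)^kY+\tfrac12\|c'\|_\infty .$$
It follows that $\|c'\|_\infty\le2(4/\theta)^kY\le\kappa_kY$. Since $b/(n\theta)\ge\delta$, the lemma follows. $\square$

*Proof of Lemma 3.* For (a), apply Lemma 1 with $h\le\Lambda$. This gives
$$|x_\varnothing(s)|\le\Delta e^{\Lambda\tau}+\Delta e^\Lambda+2(\Lambda\tau)^k/k!,$$
and $k!\ge(k/e)^k$ completes the proof.

For (b), define
$$\Psi(s)=\max_{|w|\le k}\frac{|x_w(s)|}{2^{|w|}B_{|w|}},\qquad f_l=2^{1-l}.$$
Words of length at least $l$ always contribute at most $f_l$. Also, $\Psi(0)\le f_k$.

Suppose $\Psi(s_0)\le f_l$ with $1\le l\le k$. We show by induction on $s$ that $\Psi(s)\le2f_l$ whenever $0\le s-s_0\le n/(8\Lambda\mu_l)$. Only words of length $i<l$ need checking. For these, (2) and $2\Delta\le f_l/2$ give
$$|x_w(s)|\le|x_w(s_0)|+2\Delta+\frac{\Lambda(s-s_0)}n\,2^{i+1}B_{i+1}\cdot2f_l\le2^iB_if_l\big(1+\tfrac12+\tfrac12\big).$$

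Apply this claim successively for $l=k,k-1,\dots,j+1$. Stage $l$ covers $\lfloor n/(8\Lambda\mu_l)\rfloor\ge n/(16\Lambda\mu_l)$ episodes, so the stages together cover the whole life. Hence $|x_\varnothing(s)|\le\Psi(s)\le f_j$ throughout. $\square$

### B.3 The Finite-Sample Guarantee

*Proof of Theorem 1.* Under any strategy, each increment of the real residual $r_w$ lies, conditionally on the past, in an interval of length $2B_{|w|}/n$. Let $\mathcal G$ be the event that $|r_w(s)|\le\eta$ for all $s$ and all $|w|<k$. The maximal Azuma–Hoeffding inequality gives
$$\Pr(\mathcal G^c)\le2K^ke^{-(\log n)^2/2}\le1/n .$$
On $\mathcal G$, the difference between the real array and *any* model array along the realized policies is an $\eta$-chain of order $k$. This includes models selected using the data.

*The fit.* Work on $\mathcal G$, and put $\zeta=3B_k(n^{-1/2}\log n+\delta^k)$. During the probe, Lemma 1 applies with $h\le\delta\le1$, so its error bound is at most $\zeta$.

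The true environment, started from $M_{i_0+1}$, is a candidate whose chain has zero initial values. Its discrepancy is therefore at most $\zeta$, and that of the fitted environment is at most $2\zeta$. For the fitted chain $x=z-z'$, Lemma 1 now gives
$$\Big|\sum_{|w|<k}S_w(s)x_w(0)\Big|\le3\zeta\qquad(s\le N_0).$$
By Lemma 2, $|x_w(0)|\le\Delta$ for $|w|<k'$. Since $\eta\le\Delta$, we obtain
$$|z_\varnothing(s)-z'_\varnothing(s)|\le\omega_{k'}(\Delta)\quad\text{at all times } s. \tag{5}$$

*Part (b).* Take $\mathcal G$ over the logged episodes. For any $u$, extend the real array beyond the log by its conditional expectation under $u$, given the log and the labels up to $M_{n_0+1}$. Its residuals then stay constant after the log, so (5) holds for all these extensions simultaneously. Apply (5) at the end of the log and at the end of life, and subtract.

*Part (a).* For a plan $u$ of length $n-N_0$, let $W(u)=z'_\varnothing(n)-z'_\varnothing(N_0)$, computed along the probe followed by $u$. Write $W^*=\sup_uW(u)$ and $\omega=\omega_{k'}(\Delta+\delta)$. By (5), on $\mathcal G$ the agent's average return is at least $W^*-1/n-\omega$.

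Fix a fitted environment arising on $\mathcal G$. Run any comparator independently from $M_1$, and let $u$ be its first $n-N_0$ realized policies. Compare its real array with the fitted array along the probe followed by $u$, shifted in time by $N_0$ and with $z'_\varnothing(N_0)$ subtracted from the $\varnothing$ entry.

By Assumption 1, the probe changes $z'_w$ by at most $\delta B_{|w|}$ for nonempty $w$. So the two arrays initially differ by at most $(\Delta+\delta)B_{|w|}$ for $|w|<k'$. On the comparator's own event $\mathcal G$, its first $n-N_0$ returns thus sum to at most $n(W^*+\omega)$. Its remaining returns sum to at most $\delta n$. Hence
$$\mathrm{OPT}/n\le W^*+\omega+\delta+1/n .$$
Combine the two bounds. The agent's failure event adds at most $1$ to the regret. $\square$

### B.4 Regret Upper Bounds

In every case below, $k=O(\sqrt{\log n})$ and we take $b=\lfloor n^{1-1/(2k)}Q^{-k}\rfloor$. For large $n$,
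$$\tfrac12n^{-1/(2k)}\le\delta\le n^{-1/(2k)},\qquad \Delta\le18\cdot2^k\kappa_kB_k\,(\log n)\,n^{-(1-k'/k)/2}. \tag{6}$$
By Proposition 1, it suffices to treat the classes $\mathcal E_n(B)$.

*Theorem 2(a).* Put
$$\varrho=\log(\tau^{-2}\log n),\qquad k=\Big\lceil\sqrt{(\log n)/\varrho}\Big\rceil,\qquad\Phi=\tfrac12\sqrt{\varrho\log n}.$$
We have $\varrho\to\infty$ and $\varrho\le\log\log n$. Hence $k\to\infty$, $k^2=o(\log n)$, $\tau=o(k)$, $k=o(\Phi)$, and
$$\frac{\log n}{2k}\sim\Phi,\qquad k\log(k/\tau)\sim\Phi. \tag{7}$$
Fix $\alpha\in(0,1)$ and take $k'=\lfloor(1-\alpha)k\rfloor$. Since $\kappa_kB_k=n^{o(1)}$, (6) gives $\Delta\le n^{-\alpha/2+o(1)}$. By Theorem 1(a), Lemma 3(a) and (7), the regret is at most $ne^{-(1-\alpha+o(1))\Phi}$. The agent does not depend on $\alpha$, so we may let $\alpha\downarrow0$.

*Theorem 2(b).* Fix $c_1\in(0,1/6]$ with $c_1^2\log Q\le1/8$. Take $k=\lfloor c_1\sqrt{\log n}\rfloor$ and $k'=\lfloor k/2\rfloor$. Since $B_k=n^{o(1)}$, (6) gives
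$$\Delta\le n^{-1/8+o(1)},\qquad\delta\le e^{-3\sqrt{\log n}}. \tag{8}$$
If $c$ is small enough and $\tau\le c\sqrt{\log n}$, then $e^{\Lambda\tau}\le e^{\sqrt{\log n}}$ and $(e\Lambda\tau/k')^{k'}\le e^{-2\sqrt{\log n}}$. Theorem 1(a) and Lemma 3(a) give regret $O(ne^{-2\sqrt{\log n}})$.

*Theorem 3.* For $B_k=\tau^kk!$, the same $k$ and $k'$ again give (8), so $\Delta+\delta\le2^{-k'-1}$ for large $n$. As $\mu_l=\tau l$, Lemma 3(b) applies at order $k'$ with $j=\lfloor k'e^{-16\Lambda\tau}\rfloor-1$. The regret is $n\exp(-\Omega(\sqrt{\log n}))$.

For a general quasi-analytic $B$, fix $j$. Choose a fixed $k'$ with $\sum_{l=j+1}^{k'}1/\mu_l\ge16\Lambda$, and take $k=2k'$. Then $\Delta+\delta\to0$ by (6), so $\limsup\mathfrak R_n/n\le2^{2-j}$. Let $j\to\infty$. $\square$

### B.5 The Cost of Early Commitment

In all lower bounds, episodes have one step, a constant observation and a Bernoulli return. Every action other than action 1 behaves like action 2. Write $\partial f(N)=n(f(N+1)-f(N))$.

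**Lemma 4.** *Let $f:\{0,1,\dots\}\to[0,1]$ satisfy $|\partial^jf|\le B_j$ for all $j\ge1$. Suppose $f(N)\le n^{-1/2}$ for all $N<t$, where $1\le t\le n$ is an integer. Then*
$$\mathfrak R_n(\mathcal E_n(B))\ge2^{-9}\min\Big\{t,\ \sum_{N<n}f(N)\Big\}.$$

*Proof.* Let $y(N)=1-(1-\frac1{2n})^N$, and let $\bar y$ be its average over $0\le N<n$. We use two environments, indexed by a sign. The label is the number $N$ of past uses of action 1. Action 2 has mean return $1/2$, and action 1 has mean return
$$R_\pm(N)=\tfrac12+\tfrac14\big(y(N)-\bar y\big)\pm f(N)/64 .$$

Let $q_a$ be the probability of action 1 under $\beta_a$. Then $J_a=\frac12+q_a(R_\pm-\frac12)$, and $J_{a_1\cdots a_j}=q_{a_1}\cdots q_{a_j}\partial^{j-1}R_\pm$ for $j\ge2$. Since $|\partial^jy|\le1$, both environments lie in $\mathcal E_n(B)$.

If action 1 is used $N$ times in total, the mean returns sum to $n/2-D(N)\pm F(N)$, where
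$$D(N)=\frac14\sum_{i<N}\big(\bar y-y(i)\big),\qquad F(N)=\frac1{64}\sum_{i<N}f(i).$$
We have $D(0)=D(n)=0$, and the increments of $y$ on $\{0,\dots,n\}$ are at least $1/(4n)$. So $D(N)-N(n-N)/(32n)$ is concave and vanishes at both ends. Therefore
$$D(N)\ge\min\{N,n-N\}/64 .$$
The increments of $F$ lie in $[0,1/64]$. Put $d=\min\{t/128,F(n)\}$.

Under sign $-$, the loss relative to never using action 1 is $D(N)+F(N)\ge0$. It is at least $N/64$ for $N\le n/2$, and at least $F(n)$ for $N>n/2$. So it is at least $d$ whenever $N\ge t/2$.

Under sign $+$, the loss relative to always using action 1 is $D(N)+F(n)-F(N)\ge0$. In the same way, it is at least $d$ whenever $n-N\ge t/2$.

Let $E$ be the event that action 1 is used at least $t/2$ times in the first $t$ episodes. The two regrets sum to at least $d\,(\Pr_-(E)+\Pr_+(E^c))$. During these episodes, the means lie in $[1/4,3/4]$ and differ between the signs by at most $n^{-1/2}/32$. The KL divergence between the two histories is thus at most $1/192$. Pinsker's inequality gives $\Pr_-(E)+\Pr_+(E^c)\ge1/2$, so one of the regrets is at least $d/4$. $\square$

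We apply the lemma to $f_p(N)=\Pr(\mathrm{Bin}(N,p)\ge k)$, where $p\le1/2$ and $k\le n/2$. This is the probability of an event for a counter that advances with probability $p$. The matrix bound in Appendix B.1 gives $|\partial^jf_p|\le(2np)^j$. Elementary binomial bounds give
$$f_p(N)\le(eNp/k)^k,\qquad f_p(N)\ge\big(np/(2k)\big)^ke^{-2np}\quad\text{for }n/2\le N\le n. \tag{9}$$
Take $t=\lfloor n^{1-1/(2k)}\rfloor$.

*Theorem 2(a).* Use $f=f_p$ with $p=\tau/(2n)$ and $k$ as in (7). Eventually $k\ge2\tau$. Then (9) gives $f\le n^{-1/2}$ below $t$, and $f\ge(\tau/(7k))^k$ on $[n/2,n]$. By Lemma 4 and (7), the regret is at least $ne^{-(1+o(1))\Phi}$.

These two environments are realized in $\mathcal P_n(\tau)$. Half the individuals carry a flag $U$, initially $0$, which turns to $1$ with probability $1/(2n)$ after each use of action 1. Their mean return for that action is $\frac12+\frac12(U-\bar y)$. The other half carry the counter, which advances only after action 1. Their mean return for it is $\frac12\pm\frac1{32}\mathbf 1\{\text{counter}\ge k\}$.

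*Theorem 3, with $B_k=\tau^kk!$.* Use $k=\lceil\sqrt{\log n}\rceil$, $p=k/(2n)$ and $f=e^{-k}f_p$. Then $|\partial^jf|\le e^{-k}k^j\le j!$. By (9), $f\le n^{-1/2}$ below $t$ and $f\ge30^{-k}$ on $[n/2,n]$. Lemma 4 gives regret at least $n\exp(-O(\sqrt{\log n}))$.

*Theorem 3, with $\sum1/\mu_j<\infty$.* We use Theorem 1.3.5 of Hörmander (1983). It states that, for summable $a_0\ge a_1\ge\dots>0$, the infinite convolution of the uniform densities on $[0,a_j]$ is a smooth density supported in $[0,\sum_ja_j]$, with $j$th derivative bounded by $2^j/(a_0\cdots a_j)$.

Take $a_0=\sigma$ and $a_j=\min\{\sigma,2/\mu_j\}$, with $\sigma$ small enough that $\sum_ja_j\le1/2$. All but finitely many $a_j$ equal $2/\mu_j$, so the derivative bounds are at most a constant times $B_j$. Translating the density and multiplying it by a constant gives a nonzero smooth function $\varphi$ with
$$\varphi\ge0,\qquad\operatorname{supp}\varphi\subseteq[1/2,1],\qquad|\varphi^{(j)}|\le B_j\quad(j\ge0). \tag{10}$$
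Lemma 4 with $f(N)=\varphi(N/n)$ and $t=\lfloor n/2\rfloor$ gives linear regret. $\square$

### B.6 Linear Regret Above the Critical Speed

We prove the lower bound in Theorem 2(b). Put
$$j=\big\lceil2\sqrt{\log_2n}\big\rceil,\qquad\ell=200j,\qquad b=\lfloor n/(6\ell)\rfloor,\qquad A=3600,\qquad p=A/b .$$
Types are finite words over $\{1,2\}$, and all individuals start with the empty word. After each episode, an individual appends the action just used with probability $p$. This population is action-driven, with speed $\tau_0=2np\le C\sqrt{\log n}$ for an absolute constant $C$. The distribution $\xi_i$ is a known function of past actions. Only the returns of the types will be unknown.

**Step 1: Many plans lead to different populations.** Let $r=\ell/50$. A word in $\{1,3\}^\ell$ shares a subsequence of length $\ell-r$ with at most
$$\binom\ell r^22^r\le2^{17r}\le2^{\ell/2}$$
words of $\{1,3\}^\ell$. Greedy selection therefore gives a code $\mathcal C\subseteq\{1,3\}^\ell$ with $|\mathcal C|\ge2^{\ell/2}$ in which no two words share such a subsequence.

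Given a type $v$, form $y(v)$ by replacing each maximal run of equal letters with $1$ if its length is below $2A$, and with $3$ otherwise. For $x\in\mathcal C$, let $V_x$ be the set of types $v$ such that $|y(v)|\le\ell+1$ and $y(v)$ shares a subsequence of length $\ell-\ell/200$ with $x$.

The sets $V_x$ are disjoint. A type in two of them would give the two codewords a common subsequence of length at least $2(\ell-\ell/200)-(\ell+1)\ge\ell-r$.

The *plan for $x$* alternates between the two actions in $\ell+1$ phases. Phase $i\le\ell$ lasts $x_ib$ episodes, and the last phase fills the rest of life. The first $\ell$ phases end by episode $n/2$.

In phase $i\le\ell$, an individual appends $Z_i\sim\mathrm{Bin}(x_ib,p)$ letters. Call the phase *bad* if $|Z_i-x_iA|\ge A$. By Chebyshev's inequality, this has probability at most $3/A$. By Markov's inequality, with probability at least $1/2$ there are at most $\ell/600$ bad phases.

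If neither phase $i\le\ell$ nor a neighboring phase is bad, its letters form a maximal run that is decoded as $x_i$. Each bad phase thus spoils at most three symbols. Hence the plan for $x$ ensures
$$\xi_i(V_x)\ge1/2\quad\text{for all }i>n/2. \tag{11}$$

For $\theta\in[-\frac12,\frac12]^{\mathcal C}$, give each type in $V_x$ mean return $\frac12+\theta_x$, and all other types mean return $\frac12$, regardless of the action.

**Step 2: One life makes few linear measurements of $\theta$.** Write the transition matrix of action $a$ as $I+L_a/n$. Then $\|\xi L_a\|_1\le\tau_0\|\xi\|_1$ for every signed measure $\xi$. Divide life into at most $2^j$ windows of length at most $\lceil n/2^j\rceil$.

In a window that starts at $\xi$, expand $\xi\prod_t(I+L_{a_t}/n)$ and discard the terms of degree at least $j$. For large $n$, the $\ell_1$ error is at most
$$\sum_{l\ge j}(\tau_02^{-j})^l\le n^{-3}.$$

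Define a *surrogate life*, for any $\theta\in\mathbb R^{\mathcal C}$, by computing each mean return from the truncated distribution $\tilde\xi_i$ as $\frac12+\sum_x\theta_x\tilde\xi_i(V_x)$, clipped to $[0,1]$. If $\|\theta\|_\infty\le1/2$, the real and surrogate lives are within total variation distance $n^{-2}$ under any agent.

Within a window, the surrogate depends on $\theta$ only through the fewer than $2^j$ numbers
$$\sum_x\theta_x\,(\xi L_{a_1}\cdots L_{a_l})(V_x),\qquad 0\le l<j,\quad a_1,\dots,a_l\in\{1,2\}.$$
So the whole surrogate life can be simulated from at most $4^j$ adaptively chosen, exact linear measurements of $\theta$.

**Step 3: These measurements cannot locate the best plan.** Let $\sigma=1/\ell$, let $g$ be a standard Gaussian vector, and let $e_x$ be a coordinate vector. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the simulation when $\theta=\sigma g$ and $\theta=e_x/4+\sigma g$, respectively.

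By Gram–Schmidt, we may take the measurement vectors $\phi_1,\phi_2,\dots$ to be orthonormal. Given the past, answer $t$ is then Gaussian with variance $\sigma^2$. Its mean is $0$ under $\mathbb P_0$ and $\phi_t(x)/4$ under $\mathbb P_x$. The chain rule gives
$$\frac1{|\mathcal C|}\sum_x\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)=\frac{\mathbb E_0\sum_t\|\phi_t\|_2^2}{32\sigma^2|\mathcal C|}\le\frac{4^j\ell^2}{32\cdot2^{100j}}\to0 .$$

Let $U_x=\frac1n\sum_i\xi_i(V_x)$. This is a nonnegative function of the actions, and $\sum_xU_x\le1$. By Pinsker's inequality, the average of $\mathbb E_xU_x$ over $x$ is at most $1/|\mathcal C|+o(1)=o(1)$.

Now draw $x$ uniformly and set $\theta=e_x/4+\sigma g$, conditioned on $\|g\|_\infty\le2\sqrt\ell$. Since $|\mathcal C|\le2^\ell$, this event has probability $1-o(1)$. On it, $\|\sigma g\|_\infty=o(1)$, so $\theta$ defines a valid population for large $n$.

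Averaged over this prior, the agent's real total return is at most $n/2+o(n)$. By (11), the plan for $x$ earns at least $n/2+n/16-o(n)$. Hence the minimax regret is at least $n/20$ for large $n$. $\square$

### B.7 Switchback Logs

*Proof of Theorem 4.*

**Sufficiency.** Let $B$ be quasi-analytic and assume (3). Fix $j$, and choose a fixed $k$ with $\sum_{l=j+1}^k1/\mu_l\ge16\Lambda$. The number of blocks diverges, so with probability tending to one the schedule contains the $(k,b_n)$-probe. If it does not, output zero.

Condition on the schedule, which is drawn independently of the environment, and apply Theorem 1(b) with $k'=k$. By (3), $\delta\to0$ and $\delta\ge n^{-o(1)}$, so $\Delta\to0$. Lemma 3(b) bounds the expected error by $(2^{2-j}+o(1))n$. Letting $j$ grow sufficiently slowly gives a consistent forecast. Proposition 1 extends this to populations.

**Necessity of quasi-analyticity.** Take $\varphi$ from (10), and let episode $i$ have mean return $\frac12\pm\frac12\varphi(i/n)$ for every action. Both environments lie in $\mathcal E_n(B)$. Their logs have the same law, and their targets differ by $\Omega(n)$.

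**Necessity of (3).** Fix $q\in[0,1]$ and an even integer $k\ge2$. We construct two populations in $\mathcal P_n(1)$, which is contained in every class in the theorem.

Each individual has flags $U_1,\dots,U_k,U_1',\dots,U_k'$, all initially $1$. After action 1, each $U_l$ is independently set to $0$ with probability $1-e^{-(1-q)/(2kn)}$. After action 2, each $U'_l$ is independently set to $0$ with probability $1-e^{-q/(2kn)}$. An individual's mean return is $\frac12\pm\frac14\prod_l(U_l-U'_l)$.

After $N_1$ and $N_2$ uses of the two actions, the population's mean return is $\frac12\pm\frac14\chi^k$, where
$$\chi=e^{-(1-q)N_1/(2kn)}-e^{-qN_2/(2kn)}.$$
Put $X=((1-q)N_1-qN_2)/n$. Throughout life, $|X|/(4k)\le|\chi|\le|X|$.

One of the two constant-action plans moves $X$ monotonically by at least $1/(2n)$ per episode. Under that plan, for large $n$, we have $|X|\ge1/32$ in at least $n/4$ future episodes, whatever was logged. So the two targets always differ by at least $c_kn$, for some $c_k>0$.

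The logged actions have the same law under both signs. The KL divergence between the logs is therefore at most $2\sum_{i\le n_0}\mathbb EX_i^{2k}$. Whenever this tends to zero, the two logs can be coupled to agree with probability tending to one, and every forecast has expected error $\Omega(n)$ under one of the signs. There are three cases.

1. *A fixed policy.* Let $q$ be its probability of action 1, and take $k=2$. Then $X_i$ is a sum of at most $n$ independent centered terms bounded by $1/n$. So $\mathbb EX_i^4=O(n^{-2})$, and the divergence tends to zero.

2. *For some $\alpha>0$, $b_n\ge\alpha n$ along a subsequence.* With probability at least $K^{-\lceil1/\alpha\rceil}$, every block uses $\beta_1$. Condition on this event and apply case 1.

3. *For some $\alpha>0$, $b_n\le n^{1-\alpha}$ along a subsequence.* Let $q$ be the probability of action 1 averaged over $\beta_1,\dots,\beta_K$. Then $X_i$ is a sum of at most $2n/b_n$ independent centered block contributions, each bounded by $b_n/n$. Hoeffding's inequality gives $\mathbb EX_i^{2k}=O((b_n/n)^k)$. The divergence tends to zero for any even $k>1/\alpha$.

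If (3) fails, then case 2 or case 3 applies. $\square$
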